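# The dimension-free minimax rate of hybrid-input planning with dwell time, for every branching factor above one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the convergence rates of Lal, Morărescu, Daafouz and Buşoniu for Lipschitz hybrid-input systems with dwell time $\Delta$ can be improved. As in their work, $\gamma L_f<1$, the budget $n$ counts only model calls, and the near-optimal tree with split factor $M$ has at most $\mathcal C\mathcal K^{H/\Delta}$ nodes at depth $H$. For every $\mathcal K>1$ and large enough $\mathcal C$, the minimax sub-optimality over all state dimensions and norms has exact order

$$(\log n)^{3/4}\,2^{-\sqrt{2\beta\log n}},\qquad \beta=\max\Big\{1,\frac{\Delta\log M}{\log\mathcal K}\Big\}\log\frac1\gamma+\log\frac1{\gamma L_f},$$

with logarithms in base 2. The lower bound covers randomized planners, and a scalar state suffices if the planner sees only rewards. Two examples show that the existing OPHIS$\Delta$ algorithm misses the last term of $\beta$, and that a system can be hard for one dwell time and easy for all others.

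## I. Introduction

This paper studies discounted optimal control with a scalar continuous input and a discrete input that must be held for $\Delta$ steps after each switch. Optimistic planning was developed for discrete inputs [2], and then for dwell-time constraints [3], continuous inputs [4] and hybrid inputs [5]. Lal et al. [1] combine these features in the algorithms OPHIS$\Delta$ and SOPHIS$\Delta$. Their rates depend on the branching factor $\mathcal K$ of a tree in which intervals are split into $M$ parts.

Let $\gamma$ be the discount factor and $L_f$ the Lipschitz constant of the dynamics. All logarithms are in base 2, and we write

$$g=\log\frac1\gamma,\quad b=\log\frac1{\gamma L_f},\quad \alpha=g\max\Big\{1,\frac{\Delta\log M}{\log\mathcal K}\Big\},\quad \beta=\alpha+b .$$

For $1<\mathcal K\le M^\Delta$, the better of the two guarantees in [1] is $\tilde O\big(2^{-\sqrt{2\chi\alpha\log n}}\big)$, where $\chi<1$ is a rounding factor.

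Worst-case lower bounds are known for finitely many inputs [2], [6]. For Lipschitz systems, Maran et al. [7] prove an exponential dependence on the horizon, and Belomestny [8] finds the cost of two-action problems up to constants in the exponent. We know of no earlier lower bound in terms of the branching factor when the input has a continuous part.

Our first contribution (C1) is a lower bound of order

$$\Phi(n)=(\log n)^{3/4}\,2^{-\sqrt{2\beta\log n}}$$

for every $\mathcal K>1$, provided the constant in the definition of the branching factor is large enough. The loss is already caused by the first input, so receding-horizon use does not avoid it.

The second contribution (C2) is a planner that achieves $O(\Phi(n))$ without knowing $\mathcal K$. Thus $\chi\alpha$ can be replaced by $\alpha+\log(1/(\gamma L_f))$ and by nothing larger. The main difficulty is the logarithmic factor, since errors could accumulate over many time steps. We show that if two distant steps were both hard, splicing input sequences would produce more near-optimal nodes than the branching factor allows.

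Finally, (C3) consists of two examples. The first shows that OPHIS$\Delta$ cannot guarantee a rate better than $2^{-\sqrt{2\alpha\log n}}$. The second addresses the remark in [1] that a dwell time might either raise or lower complexity. With at least two modes, our hard problems can be made easy for every other dwell time.

Like the rates in [1], ours are uniform in the state dimension. The hard problems depend on $n$, and against planners that inspect states they use dimension $O(\sqrt{\log n})$ and the 1-norm. We make no claim about such planners in fixed dimension, about running time, or about $\mathcal K=1$.

Section II states the problem and Section III gives the planners. Section IV proves the bounds, Section V contains the examples, and Section VI concludes.

## II. Preliminaries

The system is

$$x_{k+1}=f(x_k,u_k),\qquad u_k=(c_k,d_k)\in[0,1]\times\{0,\dots,p\},$$

with states in a set $X\subseteq\mathbb R^m$ and a given $x_0$. A switch occurs at step $k\ge1$ if $d_k\ne d_{k-1}$. A sequence $\mathbf u$ is *admissible* if its switches are at least $\Delta$ steps apart.

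Given a reward function $\rho$ and $\gamma\in(0,1)$, let $R_k(\mathbf u)=\gamma^k\rho(x_k,u_k)$ and $v(\mathbf u)=\sum_{k\ge0}R_k(\mathbf u)$. The supremum of $v$ over admissible sequences is $v^*_\Delta$. A sequence is *$\varepsilon$-optimal* if it is admissible and its value is at least $v_\Delta^*-\varepsilon$.

**Assumption 1** [1]. (i) $\rho$ takes values in $[0,1]$.

(ii) For some norm, constants $L_f,L_\rho>0$, and all $x,x',c,c',d$,

$$\|f(x,(c,d))-f(x',(c',d))\|\le L_f(\|x-x'\|+|c-c'|),$$
$$|\rho(x,(c,d))-\rho(x',(c',d))|\le L_\rho(\|x-x'\|+|c-c'|).$$

(iii) $q:=\gamma L_f<1$.

A *planner* knows the parameters, $X$ and $x_0$. It makes at most $n$ calls to $f$ and $\rho$, at any points, adaptively and possibly at random, and returns an admissible sequence. It is *reward-only* if it observes only the rewards along sequences simulated from $x_0$. The algorithms of [1] are reward-only.

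We use the discounted inputs $z_k=\gamma^kc_k$. Define

$$\ell_k(\mathbf u,\mathbf u')=\sum_{j=0}^k q^{k-j}|z_j-z_j'|$$

if the modes agree on steps $0,\dots,k$, and $\ell_k=\infty$ otherwise.

**Lemma 2.** *For all $k$, $\mathbf u$ and $\mathbf u'$,*

$$|R_k(\mathbf u)-R_k(\mathbf u')|\le L_\rho\,\ell_k(\mathbf u,\mathbf u').\tag{1}$$

*Proof.* If the modes agree, induction gives $\|x_k-x_k'\|\le\sum_{j<k}L_f^{k-j}|c_j-c_j'|$. Apply (ii) to $\rho$ and multiply by $\gamma^k$. ∎

## III. Planning with one bound per reward

We first recall the tree of [1], which defines the branching factor. A node $i$ with *horizon* $D$ is a set of sequences. It fixes admissible modes on the steps $k<D$ and restricts each such $c_k$ to an interval of length $a_k$. Its sample value $v(i)$ is $\sum_{k<D}R_k$, evaluated at the interval centers. Put

$$\lambda_k=L_\rho a_k\gamma^k\frac{1-q^{D-k}}{1-q},\qquad \delta=\sum_{k<D}\lambda_k+\frac{\gamma^D}{1-\gamma}.$$

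The root has $D=0$. If the largest $\lambda_k$ exceeds $\gamma^D/(1-\gamma)$, the children of a node split that interval into $M\ge2$ equal parts, with ties going to the smallest $k$. Otherwise they fix one more mode in every admissible way. The quantities $D$, $a_k$ and $\delta=\delta_H$ depend only on the depth $H$. Summing (1) shows that every $\mathbf u$ in node $i$ satisfies

$$v(\mathbf u)\le v(i)+\delta_H-\tfrac12\sum_{k<D}\lambda_k.\tag{2}$$

OPHIS$\Delta$ repeatedly expands a leaf maximizing $B(i)=v(i)+\delta_H$, and returns the center sequence of a node with largest $v(i)$.

By (1), a single reward depends only weakly on inputs in the distant past. To use this, we keep a separate Piyavskii–Shubert envelope [9], [10] for each reward. Lipschitz envelopes were used for control in metric state spaces in [11].

The resulting planner is called OPSR$\Delta$, for optimistic planning with stage rewards. Set $J=\lceil\log n\rceil$ and repeat the following for $\tau=1,\dots,\lfloor n/(2J)\rfloor$.

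*(a) Bounds.* Put $U_{\tau,k}=\gamma^k$ for $k\ge J$, and for $k<J$ put

$$U_{\tau,k}(\mathbf u)=\min\Big\{\gamma^k,\ \min_{\tau'<\tau}\big[R_k(\mathbf u^{\tau'})+L_\rho\ell_k(\mathbf u,\mathbf u^{\tau'})\big]\Big\}.$$

*(b) Selection.* Choose an admissible $\mathbf u^\tau$ maximizing $\sum_kU_{\tau,k}$.

*(c) Simulation.* Observe the first $J$ rewards of $\mathbf u^\tau$.

The planner returns the simulated sequence with largest $\sum_{k<J}R_k$. It is deterministic and reward-only. The maximum in (b) exists by compactness. Finding it is a nonconvex problem, but takes no model calls.

## IV. Analysis

We first translate the branching factor into a count of near-optimal sequences. We then prove the lower and upper bounds.

### A. The near-optimal tree

Following [1], let $\mathcal T_H^*$ be the set of nodes at depth $H$ with $v(i)+\delta_H\ge v_\Delta^*$.

**Definition 3.** Fix $\gamma,L_f,L_\rho,M,p,\Delta$. For $\mathcal K>1$, the class $\mathcal P(\mathcal K,\mathcal C)$ consists of the problems, in any dimension and norm, that satisfy Assumption 1 and $|\mathcal T_H^*|\le\mathcal C\mathcal K^{H/\Delta}$ for all $H$.

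All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$, depend only on the parameters in this definition.

**Lemma 4.** *Every horizon $D\ge1$ occurs in the tree. At any depth $H$ with this horizon,*

$$a_k\gamma^k\asymp\gamma^D\ \ (k<D),\qquad \sum_{k<D}\lambda_k\asymp\delta_H\asymp D\gamma^D,\qquad H\log M=\frac{gD^2}2+O(D).$$

*Proof.* A continuous split divides one $\lambda_k$ by $M$, so only finitely many occur at each horizon. Note that $\lambda_k\asymp a_k\gamma^k$.

When the horizon became $D$, all earlier contributions were at most $\gamma^{D-1}/(1-\gamma)$, and the new step had $a_{D-1}=1$. Hence $a_k\gamma^k=O(\gamma^D)$. Conversely, either $a_k=1$, or the last split of step $k$ gives $L_\rho Ma_k\gamma^k/(1-q)>\gamma^D/(1-\gamma)$. This proves the first two estimates. The third follows from $(H-D)\log M=\sum_{k<D}\log(1/a_k)$. ∎

The whole tree therefore has at most $(p+1)^DM^{H-D}=2^{gD^2/2+O(D)}$ nodes at depth $H$. Together with Definition 3, this gives

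$$\log|\mathcal T_H^*|\le\frac{(gD)^2}{2\alpha}+O(D)\quad\text{on }\mathcal P(\mathcal K,\mathcal C).\tag{3}$$

For an integer $s\ge1$, call $(\lfloor2^sz_k\rfloor)_{k\ge0}$ the *$s$-cube* of a sequence. Its entries vanish for $k>s/g$.

**Lemma 5.** *Fix a constant $A$. For a problem in $\mathcal P(\mathcal K,\mathcal C)$, the $As2^{-s}$-optimal sequences have at most $2^{s^2/(2\alpha)+O(s)}$ distinct $s$-cubes. The implied constant also depends on $A$.*

*Proof.* We may assume $s$ is large. Choose a depth with horizon $D=\lfloor s/g\rfloor-D_0$. By Lemma 4, a large enough constant $D_0$ ensures $\frac12\sum_k\lambda_k\ge As2^{-s}$. By (2), each of the sequences then lies in a node of $\mathcal T_H^*$. A node has width $O(2^{-s})$ in every $z_k$, so it meets $2^{O(s)}$ cubes. Now apply (3). ∎

### B. Lower bound

The next lemma lets us design rewards without reference to the dynamics. Storing past inputs in the state is a device also used in [8].

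**Lemma 6.** *Let $R_k(u_0,\dots,u_k)\in[0,\gamma^k]$ be functions satisfying (1). Suppose that $R_k=\gamma^k(\frac12-\kappa c_k)$ for all $k\ge J$, for some $J\ge1$ and $0\le\kappa\le L_\rho$. Then the $R_k$ are the discounted rewards of a system in $(\mathbb R^J,\|\cdot\|_1)$ satisfying Assumption 1, whose $X$, $x_0$ and $f$ do not depend on the $R_k$.*

*Proof.* Let $\nu=\min\{L_f,1\}/8$. For a large number $T$, define a clock and a state by

$$t_k=T\nu^k\Big(1+\sum_{j<k}d_j(p+1)^{-j-1}\Big),\qquad x_k=(t_k,L_fc_{k-1},\dots,L_f^kc_0,0,\dots,0)$$

for $k<J$. Put $x_k=0$ for $k\ge J$, and let $X$ be the set of all these states. A nonzero state determines $k$ and the past inputs, so $f$ and $\rho=\gamma^{-k}R_k$ are well defined.

If two states have the same nonzero clock, then $\|x-x'\|_1+|c-c'|=\gamma^{-k}\ell_k$. Condition (ii) follows from (1) and the form of $x_{k+1}$. It is immediate at $x=x'=0$.

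If the clocks differ, their distance is $T$ times one of finitely many positive numbers. Applying a common mode multiplies this distance by at most $\nu$ for states at equal steps, and by at most $2\nu/(1-2\nu)$ otherwise. Both factors are at most $L_f/3$. All other terms in (ii) are bounded independently of $T$, so (ii) holds for large $T$. ∎

**Theorem 7.** *For every $\mathcal K>1$ there is a constant $\mathcal C_0$ such that the following holds for all large $n$ and every planner. On some problem in $\mathcal P(\mathcal K,\mathcal C_0)$, with probability at least $1/2$, every admissible sequence that starts with the planner's first input has sub-optimality $\Omega(\Phi(n))$. The state dimension is $O(\sqrt{\log n})$, and can be taken to be one for reward-only planners.*

*Proof.* The rewards will be flat on a narrowing funnel of inputs, whose width sets the branching factor. Inside it we hide one sequence that earns a small bonus at many consecutive steps.

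*Construction.* Let $\Lambda>0$ be a constant chosen below, and put

$$N=\Big\lceil\sqrt{2\log n/\beta}\Big\rceil,\qquad J=2N,\qquad W=\{k: N\le k+1\le N+\sqrt N\},$$

$$\kappa=\min\{L_\rho/2,\,1/4\},\qquad \eta=\frac N{8e}\,2^{-\Lambda-\beta(N+1/2)}.$$

The widths are $\omega_k=2^{-\Lambda-\alpha k}\le\gamma^k$ for $k<J$, and $\omega_k=0$ for $k\geq J$. For $\theta\in\Theta=\prod_{k<J}[0,\omega_k]$, define

$$R_k^\theta=\frac{\gamma^k}2-\kappa(z_k-\omega_k)_++\kappa\,\mathbf 1_{k\in W}\Big(\eta-\sum_{j\le k}q^{k-j}|z_j-\theta_j|\Big)_+ .\tag{4}$$

The *reference problem* omits the last term, which we call the bonus.

Since $\beta>g$, for large $n$ we have $\eta\le\gamma^k$ on $W$. Hence $\gamma^{-k}R_k^\theta\in[\frac14,\frac34]$. Condition (1) holds because $2\kappa\le L_\rho$. Lemma 6 realizes all these problems with common dynamics. The optimum is attained at $z=\theta$, continued by zeros, and equals

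$$v_\Delta^*=\frac1{2(1-\gamma)}+\kappa\eta|W|.$$

*Branching factor.* A node with discounted centers $\bar z_k$ satisfies

$$v(i)\le v_\Delta^*-\kappa\sum_{k<D}(\bar z_k-\omega_k)_+ .\tag{5}$$

For a node in $\mathcal T_H^*$, Lemma 4 shows that the nonnegative integers $\lceil\gamma^{-D}(\bar z_k-\omega_k)_+\rceil$, $k<D$, sum to $O(D)$. They can therefore be chosen in $2^{O(D)}$ ways.

Given these integers, $\bar z_k$ lies in an interval of length at most $\max\{\omega_k,\gamma^D\}$. The possible centers are spaced $a_k\gamma^k\asymp\gamma^D$ apart, and there are at most $(p+1)^D$ mode words. Thus

$$\log|\mathcal T_H^*|\le\sum_{k<D}\log\max\{1,\omega_k\gamma^{-D}\}+O(D)\le\frac{(gD-\Lambda)_+^2}{2\alpha}+O(D),\tag{6}$$

with constants independent of $\Lambda$, $J$, $n$ and $\theta$.

Lemma 4 also gives $(H/\Delta)\log\mathcal K\ge(gD)^2/(2\alpha)-O(D)$. When $gD\ge\Lambda$, we have $(gD-\Lambda)^2\le(gD)^2-\Lambda gD$. We can therefore fix $\Lambda$ so large that $|\mathcal T_H^*|\le\mathcal K^{H/\Delta}$ whenever $gD\ge\Lambda$. Let $\mathcal C_0$ be the largest number of nodes at one of the finitely many other depths. The same argument covers the reference problem.

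*The bonus is not found.* Draw $\theta$ uniformly from $\Theta$. Fix an input prefix of length $r=k+1$, with $k\in W$. The points $(\theta_0,\dots,\theta_k)$ for which its bonus is positive lie in a weighted 1-norm ball of volume $(2\eta)^r2^{br(r-1)/2}/r!$. The box $\prod_{j\le k}[0,\omega_j]$ has volume $2^{-\Lambda r-\alpha r(r-1)/2}$. So the probability of a positive bonus is at most

$$\Big(\frac{2e\,2^\Lambda\eta}r\Big)^r2^{\beta r^2/2}\le4^{-r}\,2^{\beta[(r-N)^2-r-N^2]/2}\le\frac{4^{-N}}n,$$

where we used $(r-N)^2\le N\le r$.

Fix the planner's random choices and run it on the reference problem. Each call to $\rho$ tests at most one prefix, and calls to $f$ do not depend on $\theta$. With probability at least $1-4^{-N}$, the run on problem $\theta$ is therefore identical.

Let $\hat z_0$ be the first continuous input returned on the reference problem. Since $\beta>b$,

$$\Pr\big(|\hat z_0-\theta_0|<\eta q^{-N-\sqrt N}\big)\le2^{\Lambda+1}\eta\,2^{b(N+\sqrt N)}\to0.$$

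Outside this event, no sequence starting with $\hat z_0$ earns any bonus. Its sub-optimality is then at least

$$\kappa\eta|W|\asymp N^{3/2}2^{-\beta N}\asymp\Phi(n).$$

Averaging over the planner's random choices gives one $\theta$ for which this loss has probability at least $1/2$.

*Scalar state.* In Lemma 6, use instead

$$x_k=t_k+\sum_{j<k}L_f^{k-j}|c_j-\gamma^{-j}\theta_j|\qquad(k<J).$$

For large $T$, this number determines the clock. The sum in (4) equals $\gamma^k(x_k-t_k+|c_k-\gamma^{-k}\theta_k|)$, so $f$ and $\rho$ are well defined. The two cases in the proof of Lemma 6 again give (ii). The rewards along every sequence are unchanged, so a reward-only planner behaves as before. ∎

### C. Upper bound

In the construction above, about $\sqrt N$ steps are hard at the same time. The next two lemmas show that no problem in the class can be substantially worse.

**Lemma 8.** *Let $\mathbf u,\mathbf u'$ be $\varepsilon$-optimal and have the same modes. The sequence $\mathbf u''$ that follows $\mathbf u$ through step $k$ and $\mathbf u'$ afterwards is $\big(2\varepsilon+\frac{2L_\rho}{1-q}\ell_k(\mathbf u,\mathbf u')\big)$-optimal.*

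*Proof.* The modes are unchanged, so $\mathbf u''$ is admissible. For $j>k$ we have $\ell_j(\mathbf u'',\mathbf u')=q^{j-k}\ell_k(\mathbf u,\mathbf u')$. By (1),

$$v(\mathbf u'')\ge\sum_{j\le k}R_j(\mathbf u)+\sum_{j>k}R_j(\mathbf u')-\frac{L_\rho}{1-q}\ell_k(\mathbf u,\mathbf u').$$

Add the same inequality for the opposite splice, whose value is at most $v_\Delta^*$. ∎

Put $\sigma=1-b/(2\beta)<1$ and $C_1=2(1+1/g)$.

**Lemma 9.** *There is a constant $\kappa_1>0$ such that the following holds on $\mathcal P(\mathcal K,\mathcal C)$. Let $h\ge1$ and $0\le k\le k'<h/g$ be integers. Let $\mathbb B$ be a finite nonempty set of $2^{-\sigma h}$-optimal sequences, any two of which satisfy $\min\{\ell_k,\ell_{k'}\}>C_1h2^{-h}$. Then*

$$\log|\mathbb B|\le\frac{h^2}{2\beta}-\kappa_1(k'-k)^2+O(h).$$

*Proof.* Keep only the members with the most frequent mode word on the steps below $h/g$. This lowers $\log|\mathbb B|$ by $O(h)$. On all later steps, hold the last mode and set $c=0$. The sequences now share their modes, remain separated, and are $O(2^{-\sigma h})$-optimal.

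Let $s=\lceil\alpha h/\beta\rceil$ and $y=h-s$. Then

$$\frac s\alpha=\frac yb+O(1),\qquad \frac{s^2}{2\alpha}+\frac{y^2}{2b}=\frac{h^2}{2\beta}+O(h),\qquad s+\frac y2\le\sigma h+1.\tag{7}$$

*Digits that affect one reward.* For $i\ge1$, let the digit at position $(j,i)$ be $\lfloor2^{s+i}z_j\rfloor\bmod2$, or zero if $j<0$. For an integer $0\le t\le y$, consider the triangle

$$G(k,t)=\{(j,i)\in\mathbb Z^2: j\le k,\ 1\le i\le t-b(k-j)\},\qquad |G(k,t)|=\frac{t^2}{2b}+O(h).$$

Suppose two members have the same $s$-cube and the same digits on $G(k,t)$. Then $q^{k-j}|z_j-z_j'|\le2^{1-s-t}$ for all $0\le j\le k$, and so

$$\ell_k\le C_1h\,2^{-s-t}.\tag{8}$$

The same holds for $k'$. Taking $t=y$, a member is determined by its $s$-cube and its digits on either one of $G(k,y)$ and $G(k',y)$.

*Entropy deficits.* Let $\mathbf u$ be uniform on $\mathbb B$, and let $\Sigma$ be its $s$-cube. Write $\operatorname{Ent}$ for Shannon entropy. For a set $Q$ of positions, let $\mathbf u_Q$ be the digits there and put $E(Q)=\operatorname{Ent}(\mathbf u_Q\mid\Sigma)$. Each digit carries at most one bit, so

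$$E(Q')\ge E(Q)-|Q\setminus Q'|.\tag{9}$$

Both $E(G(k,y))$ and $E(G(k',y))$ equal $\log|\mathbb B|-\operatorname{Ent}(\Sigma)$. Define

$$\phi=\frac{s^2}{2\alpha}-\operatorname{Ent}(\Sigma),\qquad \psi=\frac{y^2}{2b}-E(G(k,y)).$$

By (7) and Lemma 5,

$$\log|\mathbb B|=\frac{h^2}{2\beta}-\phi-\psi+O(h),\qquad \phi\ge-O(h).\tag{10}$$

Fix an integer $0\le t\le y/2$, put $w=\min\{k'-k,\ y/(2b)\}$, and let

$$S=G(k,t),\quad P=\{(j,i)\in G(k,y):i\le t\},\quad F=\{(j,i)\in G(k',y):i\le t,\ j>k\}.$$

Then $S\subseteq P$ and $|G(k,y)\setminus P|=|G(k,y-t)|$. Also $|F|\ge tw$, since each $j\in(k,k']$ with $b(k'-j)\le y/2$ contributes $t$ positions. From (9),

$$E(P)\ge\frac{yt}b-\frac{t^2}{2b}-\psi-O(h),\tag{11}$$

$$\operatorname{Ent}(\mathbf u_F\mid\Sigma,\mathbf u_S)\ge E(F)-|S|\ge tw-\frac{t^2}{2b}-\psi-O(h).\tag{12}$$

*Splicing.* Let $\mathbf u'$ be a conditionally independent copy of $\mathbf u$ given $(\Sigma,\mathbf u_S)$. This is the copy device from the theory of entropy inequalities [13]. Follow $\mathbf u$ through step $k$ and $\mathbf u'$ afterwards. By Lemma 8, (7) and (8), the resulting sequence is $O(h2^{-s-t})$-optimal, and $h=O(s)$.

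Its $(s+t)$-cube determines $(\Sigma,\mathbf u_P,\mathbf u'_F)$. Lemma 5, conditional independence and $S\subseteq P$ therefore give

$$\operatorname{Ent}(\Sigma)+E(P)+\operatorname{Ent}(\mathbf u_F\mid\Sigma,\mathbf u_S)\le\frac{(s+t)^2}{2\alpha}+O(h).$$

Insert (11) and (12). By (7), the terms $yt/b$ and $st/\alpha$ cancel up to $O(h)$, leaving

$$\phi+2\psi\ge tw-\Big(\frac1b+\frac1{2\alpha}\Big)t^2-O(h).$$

Choose $t=\lfloor\kappa_2w\rfloor$ with $\kappa_2=(2/b+1/\alpha)^{-1}$. This is allowed because $\kappa_2w\le y/4$. Adding $\phi\ge-O(h)$ gives

$$2(\phi+\psi)\ge\kappa_2w^2/2-O(h).$$

Finally, $k'-k<h/g$ and $y\ge bh/\beta-1$, so $w$ is at least a constant multiple of $k'-k$, minus $O(1)$. The claim follows from (10). ∎

**Theorem 10.** *For every $\mathcal K>1$ and every $\mathcal C$, OPSR$\Delta$ has sub-optimality $O(\Phi(n))$, uniformly on $\mathcal P(\mathcal K,\mathcal C)$.*

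*Proof.* We count iterations by packing at each accuracy, as in the analysis of the Piyavskii–Shubert method in [12]. Define the gaps

$$e_{\tau,k}=U_{\tau,k}(\mathbf u^\tau)-R_k(\mathbf u^\tau),\qquad e_\tau=\sum_{k\ge0}e_{\tau,k}.$$

By (1), $U_{\tau,k}\ge R_k$. Hence $e_{\tau,k}\in[0,\gamma^k]$ and $\mathbf u^\tau$ is $e_\tau$-optimal. Again by (1),

$$e_{\tau,k}\le2L_\rho\,\ell_k(\mathbf u^\tau,\mathbf u^{\tau'})\qquad(\tau'<\tau,\ k<J).\tag{13}$$

Put $A=\max\{2/(1-\gamma),\,32L_\rho C_1\}$ and $\varepsilon_h=Ah^{3/2}2^{-h}$. If $e_\tau>\varepsilon_h$, then

$$\sum_{k<h/g}e_{\tau,k}>\varepsilon_h-\frac{2^{-h}}{1-\gamma}\ge\frac{\varepsilon_h}2.\tag{14}$$

Let $h_0$ be a large constant, and fix an integer $h$ with $h_0<h\le gJ$. Consider an iteration with $\varepsilon_h<e_\tau\le\varepsilon_{h-1}$, and let $k$ maximize $e_{\tau,k}$ over $k<h/g$. Since $\sum_{i\in\mathbb Z}2^{-|i|/\sqrt h}\le4\sqrt h$, (14) gives a step $k'<h/g$, possibly equal to $k$, such that

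$$e_{\tau,k}\ge e_{\tau,k'}>\frac A8\,h\,2^{-h-w/\sqrt h},\qquad w=|k-k'|.$$

Group these iterations by the pair $(k,k')$, and put $h'=h+\lceil w/\sqrt h\rceil=h+O(\sqrt h)$. For large $h_0$ we have $h'\le2h$ and $\varepsilon_{h-1}\le2^{-\sigma h'}$. By (13), any two sequences in a group satisfy $\min\{\ell_k,\ell_{k'}\}>C_1h'2^{-h'}$. Lemma 9, applied with $h'$, bounds the logarithm of the group's size by

$$\frac{h^2}{2\beta}+\frac{w\sqrt h}\beta-\kappa_1w^2+O(h)\le\frac{h^2}{2\beta}+O(h).$$

There are $O(h^2)$ groups.

An iteration with $e_\tau>\varepsilon_{h_0}$ has, by (14), a gap above a fixed positive constant at some step $k<h_0/g$. By (13) and compactness, there are $O(1)$ such iterations. Summing over accuracies, at most $2^{h^2/(2\beta)+C_2h}$ iterations have $e_\tau>\varepsilon_h$, for a constant $C_2$.

Take $h=\lfloor\sqrt{2\beta\log n}-\beta(C_2+1)\rfloor$. For large $n$ we have $h_0<h\le gJ$, and the count is at most $n2^{-h}<\lfloor n/(2J)\rfloor$. Some simulated sequence is therefore $\varepsilon_h$-optimal. The returned sequence loses at most a further $\gamma^J/(1-\gamma)=O(n^{-g})$, and $\varepsilon_h\asymp\Phi(n)$. ∎

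*Minimax convergence rate.* By Theorems 7 and 10, for every $\mathcal K>1$, every $\mathcal C\ge\mathcal C_0$ and all large $n$,

$$\inf_{\text{planners}}\ \sup_{\mathcal P(\mathcal K,\mathcal C)}\ \mathbb E\big[v_\Delta^*-v(\hat{\mathbf u})\big]\ \asymp\ (\log n)^{3/4}\,2^{-\sqrt{2\beta\log n}},$$

where $\hat{\mathbf u}$ is the returned sequence.

The dwell time enters this order only through $\mathcal K^{1/\Delta}$. By Lemma 4, the whole tree has at most $M^H2^{O(\sqrt H)}$ nodes at depth $H$. So for $\mathcal K>M^\Delta$ and large $\mathcal C$, the class contains every problem satisfying Assumption 1. Over that full class, changing the dwell time or the number of modes affects the minimax sub-optimality by at most a constant factor.

## V. Examples

### A. OPHISΔ does not attain the optimal rate

**Proposition 11.** *For every $\mathcal K>1$ and large $n$, there is a problem in $\mathcal P(\mathcal K,\mathcal C_0)$ on which OPHIS$\Delta$ has sub-optimality $\Omega\big(2^{-\sqrt{2\alpha\log n}}\big)$.*

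*Proof.* Take the reference problem of Theorem 7, now with $J=D$ for a horizon $D$ to be chosen. At a depth with this horizon, the number of nodes that have mode $0$ throughout and contain an optimal sequence is at least

$$\prod_{k<D}\max\Big\{1,\frac{\omega_k}{a_k\gamma^k}\Big\}\ge2^{(gD)^2/(2\alpha)-O(D)}.$$

Choose $gD=\sqrt{2\alpha\log n}+O(1)$ so that this exceeds $n$. Each of these nodes needs its own call, so they are not all created. Throughout the run, some leaf of horizon at most $D$ thus contains an optimal sequence.

Once the root is expanded, (2) and Lemma 4 give $B(i)\ge v_\Delta^*+\Omega(D\gamma^D)$ for that leaf. Any node of horizon $D'\geq1$ has $B(i)\le v_\Delta^*+O(D'\gamma^{D'})$. Hence only nodes of horizon at most $D+O(1)$ are created. All have $a_0\ge a$ for some $a\asymp\gamma^D$, so every sampled or returned $c_0$ is at least $a/2$.

Add the tent $\kappa(a/4-|c_0-a/4|)_+$ to $R_0$. The run is unchanged. For large $n$ the tent is supported in $[0,\omega_0]$, so the optimum rises by $\kappa a/4$. Conditions (1) and (5) still hold, so the new problem belongs to $\mathcal P(\mathcal K,\mathcal C_0)$. ∎

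To match the guarantee of OPSR$\Delta$ at budget $n$, OPHIS$\Delta$ thus needs at least $n^{\beta/\alpha-o(1)}$ calls. For the tuning $\gamma=L_f=0.8$ used in [1], the ratio $\beta/\alpha$ is $2$ at $\mathcal K=M^{\Delta/2}$ and $3$ at $\mathcal K=M^\Delta$.

### B. Hard for one dwell time, easy for all others

**Proposition 12.** *Let $p\ge1$. The problems in Theorem 7 can be chosen so that, under every dwell time $\Delta'\ne\Delta$, the near-optimal tree has $2^{O(\sqrt H)}$ nodes at depth $H$, and a sequence depending only on $\Delta$ and $\Delta'$ is optimal.*

*Proof.* Call the prefix $(d_0,\dots,d_{\Delta+1})$ the *key* if it is $0\,1^\Delta\,0$, and *fast* if it violates dwell time $\Delta$. Modify (4) in two ways:

- If the prefix is not the key, remove the bonus and use $\omega_k=0$ for all $k>\Delta$.
- If the prefix is fast, add $\gamma^{\Delta+1}/4$ to $R_{\Delta+1}$.

For large $n$, both realizations still apply, because the clock records the modes.

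Under dwell time $\Delta$, the key is admissible and fast prefixes are not. The optimal value is unchanged and no admissible reward has increased. So (5) and the rest of the proof of Theorem 7 remain valid.

If $\Delta'>\Delta$, neither the key nor a fast prefix is admissible. A constant mode with $c\equiv0$ is then optimal.

If $\Delta'<\Delta$, the modes $0\,1^{\Delta-1}\,0\,0\cdots$ are admissible and have a fast prefix. For large $n$ we have $\kappa\eta|W|\le\gamma^{\Delta+1}/8$, so these modes with $c\equiv0$ are optimal. Nodes with the key lose at least $\gamma^{\Delta+1}/8$, and are not near-optimal beyond a fixed depth.

In both cases, the remaining nodes satisfy (5) with $v^*_{\Delta'}$ in place of $v^*_\Delta$ and $\omega_k=0$ for $k>\Delta$. The sum in (6) then has at most $\Delta+1$ nonzero terms, each $O(D)$. Hence $\log|\mathcal T_H^*|=O(D)=O(\sqrt H)$. ∎

## VI. Conclusion

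For every branching factor above one and a large enough constant $\mathcal C$, we found the dimension-free minimax rate of dwell-time constrained hybrid-input planning, up to a constant factor. The exponent in [1] can be improved by removing its rounding loss and adding $\log(1/(\gamma L_f))$, and the second gain is out of reach for OPHIS$\Delta$. It remains open whether the exact order can be attained in running time close to $n$.
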